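# On the Limits of Non-linear Aging: A Zero-Delay Coding Theorem for Consecutive Errors of Rarely Merging Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how fast the cost of consecutive estimation errors may grow before no communication scheme can keep its average finite. A Markov source, driven by a finite chain of prioritized modes, is tracked without delay over a discrete memoryless channel. Both the encoder and the estimator are free. We give a single-letter sufficient condition for finite cost, with a cost bound that does not depend on the number of source states. We also prove a converse, valid with feedback, for sources whose trajectories *rarely merge*. These include long sliding windows and almost all large finite-state plants. Under a non-degeneracy condition, the critical growth rate of the age penalty tends to *Gallager's joint source-channel exponent* as merging vanishes, and equals it when trajectories never merge. This holds on every channel, with or without feedback, if the entropy rate is at least the cutoff rate. With feedback, it holds at all rates on every binary-input channel and on the packet-drop channel. For finitely supported random walks on groups, whose trajectories may merge heavily, we show that the capacity needed to end error runs is the asymptotic entropy of the walk.

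## I. Introduction

In remote state estimation, the harm done by an error often depends on how long it lasts. A monitor that is wrong in isolated slots may be acceptable, while one that stays wrong for a long stretch is not. The Age of Incorrect Information (AoII) [2] measures this duration. Luo and Pappas [1] attach non-linear, significance-aware penalties to error durations, for example exponential penalties for missed alarms.

With such penalties, the first question is whether any policy has a finite average cost. The existence theorem of [1] gives the sufficient condition

$$\lim_{\delta\to\infty}\frac{g_{i,j}(\delta+1)}{g_{i,j}(\delta)}<\frac{1}{Q_{i,i}\,p_f},$$

where $g_{i,j}$ is the age function of error $(i,j)$, $Q$ is the source transition matrix, and $p_f$ is the packet-drop probability. A similar condition is stated there for the AoII. These conditions concern one architecture, in which a packet carries the whole state and the receiver holds the last packet.

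When the state is too large for one channel use, or the channel corrupts symbols, the question becomes one of coding. Which age functions can a given channel support, over all causal encoders and estimators? Block coding theorems do not answer this, because a receiver that decodes everything with a delay may never know the current state. We show that the answer is nevertheless a classical block exponent for a broad class of sources.

Our contributions are the following.

- We define a single-letter index $\Lambda(s)$ from the source, the significance of its modes, and the channel. If $\Lambda(s)<1$ at an admissible order $s$, there is a policy whose cost is bounded independently of the number of states (Theorem 1). With feedback, all orders are admissible on binary-input and packet-drop channels.
- If $\inf_s\Lambda(s)>1$ and the source trajectories merge rarely enough, every policy has infinite cost (Theorem 2). This holds on every discrete memoryless channel, even with feedback.
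- For non-degenerate source-channel pairs whose optimal order is admissible, the two results meet. As merging vanishes, the critical growth rate of the age function tends to $\sup_{\rho\ge0}[E_0(\rho)-E_Q(\rho)]$, where $E_0$ and $E_Q$ are Gallager's channel and source functions (Theorem 3).
- For almost all plants with $M$ states, the optimal mean AoII is bounded in $M$ if the entropy rate is below capacity. It is at least a power of $M$ if the entropy rate is above capacity (Theorem 4).
- For orders close to one, the sufficient condition survives a unit transmission delay (Theorem 5). We use this to find the capacity threshold for every finitely supported random walk on a countable group (Theorem 6).

Section II reviews related work, and Section III formulates the problem. Section IV states the results and the coding algorithm. Sections V and VI give examples and conclusions. The proofs are in the appendices.

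## II. Related Work

Most work on error duration optimizes when to transmit within a given architecture. This includes threshold policies for the AoII [2], switching policies for the Age of Consecutive Error (AoCE) [1], [3], hybrid ARQ and stop-feedback codes [4], [5], and pull-based estimation [6], [7]. These works do not bound what all causal codes can achieve.

Zero-delay coding theory allows general codes, but it usually yields structural results and dynamic programs [8]. Anytime capacity [9] and the trackability bounds of [10] control the *magnitude* of the error for unstable sources. The streaming reliability function of [14] concerns one decision made at a stopping time.

The closest coding result is due to Palaiyanur and Sahai [12]. It belongs to the classical theory of tree and convolutional codes (see, e.g., [11]). For memoryless sources, they show that the probability of misdecoding a symbol that is $d$ slots old decays with Gallager's joint source-channel exponent [15, Problem 5.16]. Our event is different: the *current* state is misestimated in each of $d$ consecutive slots. An estimator that is always right after one slot of delay can have an infinite error run. The two criteria also respond differently to feedback. Feedback can raise the delay exponent [13], whereas it does not raise our exponent at high rates.

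Several of our tools have known origins. Our potential function is a weighted form of the Rényi quantity used in guessing [18], and its weights are information states of risk-sensitive filtering [21]. Partitioning tilted likelihoods with feedback goes back to Zigangirov [19]; see also [20]. Our converse uses Augustin's ideas of subblocks and of averaging over Rényi centers, which Nakiboğlu [22] developed into a sphere-packing bound with feedback. See [23] for recent work on that block problem. We combine these ideas with Blackwell's steering rule [24] and with an induction like that of the Lovász local lemma.

## III. System Model and Problem Formulation

### A. Remote Estimation Model

Let $\{U_t\}$ be a Markov chain of *modes* on $\mathcal U=\{1,\dots,N\}$, $N\ge2$, with an irreducible transition matrix $Q$ and entropy rate $H$. Logarithms are natural. The source takes values in a finite or countable set $\mathcal X$ and evolves as

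$$X_t=F(X_{t-1},U_t),\qquad X_0=x_0\ \text{known}.$$

Each state $x$ has a mode $\sigma(x)$, with $\sigma(F(x,j))=j$ and $U_0=\sigma(x_0)$. We call $\{X_t\}$ a source *driven by* $Q$. The choice $X_t=U_t$ gives the source of [1].

The channel $W$ is memoryless, with finite input set $\mathcal A$, finite output set $\mathcal Y$, and capacity $C$. In slot $t$, the sensor chooses an input $A_t$ from $X_{1:t}$ and, if there is feedback, from $Y_{1:t-1}$. The output $Y_t$ is drawn from $W(\cdot|A_t)$. The receiver then estimates $X_t$ from $Y_{1:t}$. This is the timing of [3]; the unit delay of [1] is treated in Section IV-D.

A *policy* is a sequence of encoding and estimation rules. It may use common randomness that is independent of the source and the channel noise. We let the estimate be a list of at most $L$ states, and call it *correct* if it contains $X_t$. The main case is $L=1$.

**Definition 1.** The *peak number* of the channel is

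$$\nu(W)=\max_y\big|\{a:W(y|a)>\min\nolimits_{a'}W(y|a')\}\big|.$$

Since $\nu(W)\le|\mathcal A|-1$, every binary-input channel has $\nu(W)\le1$. So does the packet-drop channel, which delivers one of finitely many packets with probability $p_s=1-p_f$ and otherwise delivers nothing. This remains true if silence is an additional input. On this channel, acknowledgments provide full feedback.

### B. Significance of Consecutive Errors

Let $\Delta_0=0$. Set $\Delta_t=0$ if the estimate in slot $t$ is correct, and $\Delta_t=\Delta_{t-1}+1$ otherwise. We consider two per-slot costs.

The first is $g(\Delta_t)$, where the *age function* $g$ is non-negative, non-decreasing and unbounded. Its *growth rate* is

$$\gamma(g)=\limsup_{\delta\to\infty}\tfrac1\delta\log g(\delta).$$

The second is significance-aware. Mode $j$ has an *urgency* $\alpha_j\ge1$, and the cost is

$$Z_t=\prod_{\tau=t-\Delta_t+1}^{t}\alpha_{U_\tau}.$$

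Thus $Z_t=1$ after a correct estimate, and $Z_t=\alpha_{U_t}Z_{t-1}$ otherwise. Equal urgencies $\alpha_j=e^\beta$ give $Z_t=e^{\beta\Delta_t}$.

**Remark 1.** The AoCE of [1] also resets when one wrong estimate is replaced by another. A free estimator can keep it at most one by alternating between two values. We therefore end a run only at a correct estimate, as the AoII does. A price per transmission adds a bounded cost, so it does not affect finiteness.

### C. Merging of Trajectories

A receiver that has missed some modes may recover because different trajectories lead to the same state. We measure this effect as follows.

**Definition 2.** Let $\kappa_m$ be the maximum, over pairs of states $(x,x')$, of the number of positive-probability mode sequences of length $m$ that lead from $x$ to $x'$. The *merging index* of the source is

$$\mu=\inf_{m\ge1}\frac{1+\log\kappa_m}{m}.$$

The sequence $\kappa_m$ is non-decreasing, since merged trajectories can be extended by a common mode. Three examples follow.

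- The complete record $X_t=U_{0:t}$ has $\mu=0$.
- The sliding window $X_t=U_{t-m+1:t}$ is a finite-state source with $\mu\le1/m$.
- The linear plant $X_t=(V_t,U_t)$ with $V_t=aV_{t-1}+U_t$ has $\mu=0$ for every integer $a\ge N$ and every transcendental $a$.

A small merging index is also typical of large finite-state plants.

**Lemma 1.** Let $X_t=(V_t,U_t)$ with $V_t=\psi(V_{t-1},U_t)$, where $\psi$ is drawn uniformly from all maps $\{1,\dots,M\}\times\mathcal U\to\{1,\dots,M\}$. Let $M\ge N^5$ and $m=\lfloor\frac15\log_NM\rfloor$. With probability at least $1-N^4M^{-1/5}$, we have $\kappa_m\le m+1$, and hence $\mu=O(\log\log M/\log M)$.

*Proof.* See Appendix A.

### D. Optimal Coding Problem

For a per-slot cost $c_t$, equal to $Z_t$ or to $g(\Delta_t)$, let

$$\mathcal L^*=\inf_{\text{policies}}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[c_t].$$

We ask three questions.

1. For which urgencies and age functions is $\mathcal L^*$ finite?
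2. How does the answer depend on feedback, delay and merging?
3. Which policy reaches the limit?

## IV. Main Results

Fix an *order* $s\in(0,1)$. Let $r(s)$ be the Perron root of the matrix with entries $(Q_{i,j}\alpha_j)^s$. Let $v$ be its positive right eigenvector, scaled so that $\min_iv_i=1$, and let $v_{\max}=\max_iv_i$. For an input distribution $p$, define

$$\bar W(y)=\sum_ap(a)W(y|a)^s,\qquad \omega(s,p)=\Big(\sum_y\bar W(y)^{1/s}\Big)^s,$$

and let $\omega(s)=\min_p\omega(s,p)$. Our index is

$$\Lambda(s)=r(s)\,\omega(s).$$

### A. Existence of a Finite-Cost Policy

**Definition 3.** The order $s$ is *admissible* if $s\ge1/(L+1)$, or if there is feedback and $\nu(W)\le L$.

**Theorem 1.** Suppose $\Lambda(s)<1$ for an admissible order $s$. Then every source driven by $Q$ has a deterministic policy with

$$\mathbb E[Z_t]\le\Big(\frac{L\,v_{\max}}{1-\Lambda(s)}\Big)^{1/s}\quad\text{for all }t.$$

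If $s\ge1/(L+1)$, the policy needs no feedback, and $A_t$ depends only on $t$ and $X_t$.

*Proof.* See Appendix C.

The proof rests on a one-slot inequality. Give finitely many states non-negative *scores* $b(x)$ with sum $B$. For an encoding map $f$ and an output $y$, let $T_f(y)$ be the sum of the numbers $b(x)W(y|f(x))^s$ after the $L$ largest are deleted.

**Lemma 2.** Let $p$ be any input distribution.

(i) If $\nu(W)\le L$, some map $f$ satisfies $T_f(y)\le B\bar W(y)$ for all $y$.

(ii) If $s\ge1/(L+1)$ and the values $f(x)$ are drawn independently from $p$, then $\mathbb E[T_f(y)^{1/s}]\le(B\bar W(y))^{1/s}$ for all $y$.

*Proof.* See Appendix B.

**Remark 2.** If each state could be split among the inputs in the proportions $p$, the scores after the channel would sum to $B\bar W(y)$. States cannot be split, and block codes remove the resulting loss by averaging over many slots. Lemma 2 shows that deleting the largest terms removes it within one slot. The receiver performs this deletion by announcing those states, which resets their accumulated cost.

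### B. A Converse for All Causal Policies

**Theorem 2.** Suppose $\inf_{0<s<1}\Lambda(s)>1$. There is $\mu_0>0$, depending only on $Q$, $\alpha$, $W$ and $L$, such that every source driven by $Q$ with $\mu<\mu_0$ has $\mathcal L^*=\infty$ for the cost $Z_t$. This holds even with feedback.

*Proof.* See Appendix D.

Suppose there is feedback and $\nu(W)\le L$. Then, for sources with a small enough merging index, the cost is finite if $\inf_s\Lambda(s)<1$ and infinite if $\inf_s\Lambda(s)>1$. Only the boundary case is left open.

### C. The Critical Rate of Aging

Write $s=1/(1+\rho)$. Gallager's channel function is $E_0(\rho)=-\frac1s\log\omega(s)$. Let $E_Q(\rho)$ be $1/s$ times the logarithm of the Perron root of the matrix with entries $Q_{i,j}^s$. For equal urgencies $e^\beta$,

$$\log\Lambda(s)=s\,[\beta-E_0(\rho)+E_Q(\rho)].\tag{1}$$

Define

$$E^*=\sup_{\rho\ge0}\,[E_0(\rho)-E_Q(\rho)],\tag{2}$$

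where both functions vanish at $\rho=0$.

As $s\to0$, $\log r(s)$ tends to $H_0$, the logarithm of the Perron root of the zero-one pattern of $Q$. Likewise, $-\log\omega(s)$ tends to

$$C_0=-\log\min_p\max_y\,p\big(\{a:W(y|a)>0\}\big).$$

**Assumption 1.** The pair $(Q,W)$ is non-degenerate, that is, $H_0\ne C_0$.

This holds if $Q$ is not a deterministic cycle and some output is possible under every input. In that case $H_0>0=C_0$.

**Assumption 2.** Either (a) the supremum in (2) is attained at some $\rho\le L$, or (b) there is feedback and $\nu(W)\le L$.

Case (a) holds whenever $H$ is at least the cutoff rate $E_0(1)$. Indeed, $E_0(\rho)\le\rho E_0(1)$ for $\rho\ge1$, by concavity for each input distribution [15, Thm. 5.6.3]. Also, $E_Q(\rho)/\rho$ is a Rényi entropy rate of order below one [25], so it is at least $H$. Values $\rho>1$ therefore do not contribute to (2).

**Theorem 3.** Consider the cost $g(\Delta_t)$.

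(i) Suppose Assumption 2 holds and $\gamma(g)<E^*$. Then $\mathcal L^*$ is bounded by one finite constant over all sources driven by $Q$.

(ii) Suppose Assumption 1 holds and $\gamma(g)>E^*$. Then there is $\mu_0>0$ such that $\mathcal L^*=\infty$, even with feedback, for every source driven by $Q$ with $\mu<\mu_0$.

*Proof.* See Appendix E.

Define the *critical rate* $\beta^*$ of a source as the supremum of those $\beta\ge0$ for which the cost $e^{\beta\Delta_t}$ has $\mathcal L^*<\infty$. Theorem 3 and Lemma 1 give the following.

**Corollary 1.** Under Assumptions 1 and 2, $\beta^*\ge E^*$ for every source driven by $Q$, with equality if $\mu=0$. Moreover, $\beta^*\to E^*$ along every sequence of such sources with $\mu\to0$. For the random plant of Lemma 1, $\beta^*\to E^*$ in probability as $M\to\infty$.

**Remark 3.** For memoryless sources, block codes attain Csiszár's exponent [16]. It replaces $E_0$ by its concave hull on $[0,1]$ and can be strictly larger than Gallager's exponent [17]. No hull appears in (2). Our converse changes the law of the source in response to past channel outputs, which is possible because the encoder does not know the future of the source.

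**Remark 4.** Assumption 2 cannot be dropped. Let $L=1$ and let the modes be independent fair bits. Let the channel have five inputs and output a uniformly chosen pair that contains the input. Then $E_0(\rho)\ge\rho\log(5/2)$ and $E_Q(\rho)=\rho\log2$, so $E^*=\infty$. However, any two inputs share an output of probability $1/4$. Every estimate is therefore wrong with probability at least $1/8$ given the past, and $\beta^*\le\log8$.

For slowly growing age functions, the threshold is the Shannon capacity. Assumptions 1 and 2 are not needed here.

**Theorem 4.** Consider the cost $g(\Delta_t)$.

(i) If $H<C$ and $\gamma(g)=0$, then $\mathcal L^*$ is bounded by one finite constant over all sources driven by $Q$, without feedback.

(ii) If $H>C$, there are $c>0$ and $m_0$, depending only on $Q$, $W$ and $L$, with the following property. If $\kappa_m\le e^{cm}$ for some $m\ge m_0$, then even with feedback

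$$\mathcal L^*\ge\tfrac12\,g\big(\lfloor e^{cm}/2\rfloor\big).$$

*Proof.* See Appendix F.

By Lemma 1, the optimal mean AoII of almost every $M$-state plant is thus $O(1)$ if $H<C$. It is at least a positive power of $M$ if $H>C$.

### D. Transmission Delay and Merging Sources

Suppose now that the estimate of $X_{t+1}$ may use only $Y_{1:t}$, as in [1]. The converses still apply, since fewer policies are allowed. Achievability survives for orders close to one.

**Theorem 5.** Let $L=1$, and let $p$ be an input distribution with smallest positive entry $p_{\min}$. Let $s=1/(1+\rho)$, where $\rho>0$ and $\rho(1+\rho)\le p_{\min}/N$. If $r(s)\omega(s,p)<1$, then every source driven by $Q$ has a unit-delay policy without feedback such that

$$\mathbb E[Z_t]\le\Big(\max_j\alpha_j\Big)\Big(\frac{v_{\max}}{1-r(s)\omega(s,p)}\Big)^{1/s}\quad\text{for all }t.$$

*Proof.* See Appendix G.

Hence Corollary 1 also holds with unit delay whenever an optimal pair $(\rho,p)$ for (2) satisfies $\rho(1+\rho)\le p_{\min}/N$.

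Next, let $X_t=U_1U_2\cdots U_t$ be a random walk on a countable group, with independent steps drawn from a finitely supported law $\pi$. The receiver estimates only the group element. Let $h=\lim_tH(X_t)/t$ be the *asymptotic entropy* of the walk, where $H(X_t)$ is the Shannon entropy of $X_t$.

**Theorem 6.** For such a walk, the following hold.

(i) If $C>h$, there are $\beta>0$ and a policy without feedback, with $L=1$, such that $\sup_t\mathbb E[e^{\beta\Delta_t}]<\infty$.

(ii) If $C<h$, then under every policy, even with feedback, almost surely only finitely many estimates are correct.

*Proof.* See Appendix H.

**Remark 5.** On $\mathbb Z^d$ we have $h=0$, so any positive capacity suffices, however large the step entropy is. Some restriction on merging is therefore necessary in Theorems 2–4.

### E. Age-Weighted Partition Algorithm

When there is feedback and $\nu(W)\le L$, the policy of Theorem 1 is explicit. Let $p$ attain $\omega(s)$. Both terminals keep a probability $P(x)$ and a cost-weighted probability $w(x)$ for each state.

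1. *Initialization:* Set $P(x_0)=w(x_0)=1$, and set all other entries to zero.
2. *Prediction:* For each state $x'$, with mode $j$, compute
$$\bar w(x')=\sum_{x:F(x,j)=x'}w(x)\,Q_{\sigma(x),j}\,\alpha_j,\qquad b(x')=v_j\,\bar w(x')^s.\tag{3}$$
Compute $\bar P$ from $P$ by the same sum, without the factor $\alpha_j$.
3. *Encoding:* Let $B=\sum_xb(x)$, and go through the inputs in a fixed order. Give states of positive score to input $a$, one at a time, while its total score is below $p(a)B$ and such states remain. This defines $f$. Send $f(X_t)$.
4. *Estimation:* On output $y$, announce the $L$ states with the largest values of $b(x)W(y|f(x))^s$.
5. *Update:* Set $P(x)=\bar P(x)W(y|f(x))$. Set $w(x)=P(x)$ for the announced states and $w(x)=\bar w(x)W(y|f(x))$ for the others. Return to step 2.

For a finite source and a fixed channel and list size, each slot takes $O(N|\mathcal X|)$ arithmetic operations. No truncation of the age is involved.

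## V. Numerical Results

Let the modes be independent fair bits, and let $\mu=0$. Consider a packet-drop channel with acknowledgments on which one $k$-bit packet is sent in every slot. Assumptions 1 and 2 hold, and $E_0(\rho)=-\log(p_f+p_s2^{-k\rho})$.

**Effect of packet size:** If $kp_s\le1$, then $E^*=0$. Otherwise, (2) gives the binary relative entropy $E^*=D(1/k\,\|\,p_s)$. Table I lists the critical base $e^{E^*}$ of an exponential age function. The limit $1/p_f$ is the bound stated in [1] for the Age of Information. Short packets fall well below it.

**Table I.** Critical base $e^{E^*}$.

| $k$ | 1 | 2 | 4 | 8 | 16 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $p_s=0.6$ | 1 | 1.02 | 1.29 | 1.63 | 1.93 | 2.5 |
| $p_s=0.9$ | 1 | 1.67 | 3.29 | 5.21 | 6.90 | 10 |

**Effect of significance:** Let mode 1 be an alarm with urgency $\alpha_1$, and let $\alpha_2=1$. The condition $\Lambda(s)<1$ becomes

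$$\alpha_1^s+1<\Big(\frac{2}{p_f+p_s2^{-k\rho}}\Big)^s.$$

For $k=2$ and $p_s=0.9$, the critical value of $\alpha_1$ is about $2.55$, reached near $\rho=1.6$. It is $1.67$ when both modes are equally urgent.

## VI. Conclusion

We have determined the critical growth rate of the cost of consecutive errors, over all causal codes, in the limit of rare merging and under Assumptions 1 and 2. It is Gallager's joint source-channel exponent, although no coding delay is allowed. The exact rate remains open when Assumption 2 fails and for sources that merge heavily, including small chains. We have also not treated the boundary case or constraints on the transmission frequency.

## Appendix A: Proof of Lemma 1

View $\psi$ as a directed multigraph with $N$ edges leaving each vertex. Fix a root. In breadth-first order, reveal the edges that leave vertices at distance less than $m$ from the root. At most $n=N^{m+1}$ edges and at most $n$ vertices are revealed.

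Each edge points to an already discovered vertex with conditional probability at most $n/M$. The probability that two or more edges do so is at most $n^4/M^2$. A union bound over the roots gives $n^4/M\le N^4M^{-1/5}$.

Outside this event, every revealed graph is a directed tree with at most one extra edge. A walk of length $m$ from the root uses only revealed edges. Tree paths between given endpoints are unique. So a walk with a given endpoint is determined by the number of times it uses the extra edge, and there are at most $m+1$ such walks. ∎

## Appendix B: Proof of Lemma 2

(i) Use step 3 of Section IV-E, and assign states of zero score arbitrarily. Every state of positive score is assigned, because the quotas $p(a)B$ sum to $B$. If we remove the last state of positive score given to input $a$, the remaining score on $a$ is at most $p(a)B$.

Fix $y$ and let $c=\min_aW(y|a)^s$. At most $L$ inputs have $W(y|a)^s>c$. Remove the last state, if any, from each of these inputs, and let $B_a$ be the score that remains on input $a$. Deleting the $L$ largest terms leaves no more than this removal does. Hence

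$$T_f(y)\le c\sum_aB_a+\sum_aB_a\big(W(y|a)^s-c\big)\le cB+\sum_ap(a)B\big(W(y|a)^s-c\big)=B\bar W(y).$$

(ii) The variables $\xi_x=b(x)W(y|f(x))^s$ are independent, and their means sum to $B\bar W(y)$. Their sum outside any set of at most $L$ states is at least $T_f(y)$. Summing over one index at a time gives

$$T_f(y)^{L+1}\le\sum_{x_0,\dots,x_L\ \text{distinct}}\xi_{x_0}\cdots\xi_{x_L}.$$

By independence, the right side has mean at most $(B\bar W(y))^{L+1}$. Since $1/s\le L+1$, Jensen's inequality completes the proof. ∎

## Appendix C: Proof of Theorem 1

We construct a policy of the form $A_t=f_t(X_t,Y_{1:t-1})$ slot by slot. Write $y^t$ for $y_{1:t}$, and define

$$w_t(x,y^t)=\mathbb E\big[Z_t\mathbf 1\{X_t=x,\,Y_{1:t}=y^t\}\big],$$

$$S_t(y^t)=\sum_xv_{\sigma(x)}w_t(x,y^t)^s,\qquad\Phi_t=\Big(\sum_{y^t}S_t(y^t)^{1/s}\Big)^s.$$

Only finitely many states are reachable at time $t$. Since $v_i\ge1$ and $z\mapsto z^s$ is subadditive, we have $\mathbb E[Z_t]\le\Phi_t^{1/s}$. Also, $\Phi_0\le v_{\max}$. It is therefore enough to achieve

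$$\Phi_t\le\Lambda(s)\Phi_{t-1}+Lv_{\max}.\tag{4}$$

*Source step.* For each $y^{t-1}$, compute $\bar w$ and $b$ from $w_{t-1}(\cdot,y^{t-1})$ by (3). Subadditivity and the eigenvector equation give

$$\sum_{x'}b(x')\le\sum_xw_{t-1}(x,y^{t-1})^s\sum_j(Q_{\sigma(x),j}\alpha_j)^sv_j=r(s)S_{t-1}(y^{t-1}).\tag{5}$$

*Estimation step.* Given the map $f=f_t(\cdot,y^{t-1})$ and the output $y_t$, announce the $L$ states with the largest values of $b(x)W(y_t|f(x))^s$. A state that is not announced has $w_t(x,y^t)=\bar w(x)W(y_t|f(x))$. If an announced state is the true one, then $Z_t=1$. So an announced state has $w_t(x,y^t)\le\Pr[Y_{1:t}=y^t]$. Writing $T(y^t)$ for the trimmed sum $T_f(y_t)$, we get

$$S_t(y^t)\le T(y^t)+Lv_{\max}\Pr[Y_{1:t}=y^t]^s.$$

Minkowski's inequality with exponent $1/s$ now gives

$$\Phi_t\le\Big(\sum_{y^t}T(y^t)^{1/s}\Big)^s+Lv_{\max}.\tag{6}$$

*Encoding step.* Let $p$ attain $\omega(s)$. If there is feedback and $\nu(W)\le L$, apply Lemma 2(i) for each $y^{t-1}$. With (5), this gives

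$$\sum_{y^t}T(y^t)^{1/s}\le\big(r(s)\,\omega(s)\,\Phi_{t-1}\big)^{1/s}.\tag{7}$$

If $s\ge1/(L+1)$, draw one random map as in Lemma 2(ii) and use it for every $y^{t-1}$. Then (7) holds in expectation, and hence for some fixed map. That map does not use feedback.

Inequalities (6) and (7) give (4). By induction, $\Phi_t\le Lv_{\max}/(1-\Lambda(s))$. ∎

## Appendix D: Proof of Theorem 2

Choose $\epsilon>0$ with $\Lambda(s)\ge e^{3\epsilon}$ for all $s\in(0,1)$. Fix a deterministic policy with feedback, and let $P$ be the law of the modes and outputs. Our bounds do not depend on the policy, so they extend to randomized policies by averaging.

*Step 1: Tilted laws.* Let $p$ attain $\omega(s)$, and put $G=\sum_y\bar W(y)^{1/s}=\omega(s)^{1/s}$. By optimality, the derivative of this sum as $p$ moves toward any input $a$ is non-negative. That is,

$$\sum_yW(y|a)^s\,\bar W(y)^{(1-s)/s}\ge G.$$

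The distribution $q_s^0=\bar W^{1/s}/G$ therefore satisfies $\sum_yW(y|a)^sq^0_s(y)^{1-s}\ge\omega(s)$ for all $a$. Let $q_s=e^{-\epsilon}q_s^0+(1-e^{-\epsilon})/|\mathcal Y|$. Then

$$z_s(a):=\sum_yW(y|a)^sq_s(y)^{1-s}\in[e^{-\epsilon}\omega(s),\,1],$$

where the upper bound is Hölder's inequality. Define the stochastic matrices

$$\tilde Q_s(j|i)=\frac{(Q_{i,j}\alpha_j)^sv_j}{r(s)v_i},\qquad\tilde W_s(y|a)=\frac{W(y|a)^sq_s(y)^{1-s}}{z_s(a)}.$$

For a slot with mode transition $i\to j$, input $a$ and output $y$, where $Q_{i,j}W(y|a)>0$, put

$$d_1=\log\frac{\tilde Q_s(j|i)\tilde W_s(y|a)}{Q_{i,j}\,\alpha_j\,W(y|a)}+2\epsilon,\qquad d_2=\log\frac{\tilde Q_s(j|i)\tilde W_s(y|a)}{q_s(y)}+2\epsilon.$$

Substitution gives

$$s\,d_1+(1-s)d_2=\log\frac{v_j}{v_i}+2\epsilon-\log\big(r(s)z_s(a)\big)\le\log\frac{v_j}{v_i}.\tag{8}$$

The positive numbers $(Q_{i,j}\alpha_j)^s$ lie in a compact subset of $(0,\infty)$ that does not depend on $s$. By irreducibility, the same is true of $r(s)$ and of the entries of $v$. Moreover, $q_s(y)\ge(1-e^{-\epsilon})/|\mathcal Y|$ and $\tilde W_s(y|a)\ge\min\{W(y|a),q_s(y)\}$. So one constant $K$ bounds $|d_1|$, $|d_2|$ and $\log v_{\max}$ for all $s$.

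*Step 2: Steering within a frame.* Choose an integer $n$ with $4Kn^{3/2}+n\log n\le\epsilon n^2$. Divide time into frames of $\ell=n^2$ slots, and divide each frame into $n$ subblocks of $n$ slots. We define a law $\tilde P$ by running the given policy with $\tilde Q_s$ and $\tilde W_s$ in place of $Q$ and $W$. The order $s$ is constant on each subblock and is chosen as follows.

Let $\Sigma\in\mathbb R^2$ be the sum of $(d_1,d_2)$ over the completed subblocks of the current frame. Write its coordinatewise positive part as $\Sigma^+=\|\Sigma^+\|_1(\theta,1-\theta)$, with $\theta=1/2$ if $\Sigma^+=0$. For the next subblock, take $s$ from the grid $\{(i-\frac12)/n:1\le i\le n\}$ with $|s-\theta|\le1/(2n)$.

Let $D=(D_1,D_2)$ be the sum of $(d_1,d_2)$ over that subblock. Then $|D_1|,|D_2|\le nK$, and (8) telescopes to $sD_1+(1-s)D_2\le K$. Hence $\theta D_1+(1-\theta)D_2\le2K$. Since $\|\Sigma^+\|_1\le2n^2K$, we get $\langle\Sigma^+,D\rangle\le4n^2K^2$. Therefore

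$$\|(\Sigma+D)^+\|_2^2\le\|\Sigma^++D\|_2^2\le\|\Sigma^+\|_2^2+10n^2K^2.$$

At the end of the frame, both coordinates of $\Sigma$ are thus at most $4Kn^{3/2}$, for every outcome.

Each of the $n^n$ sequences of grid orders defines a product of the distributions $q_s$ on $\mathcal Y^\ell$. Let $q$ be the average of these products, so that each product is at most $n^nq$. For every past, and for all modes $u$ and outputs $y$ of one frame, the bounds on $\Sigma$ and the choice of $n$ give

$$\tilde P(u,y\mid\text{past})\le e^{-\epsilon\ell}\,P(u,y\mid\text{past})\prod_{i=1}^{\ell}\alpha_{u_i},\tag{9}$$

$$\tilde P(u,y\mid\text{past})\le e^{-\epsilon\ell}\,q(y).\tag{10}$$

*Step 3: Correct estimates are rare under $\tilde P$.* For an integer $m$, put

$$J=\lfloor m/\ell\rfloor,\qquad\eta=\ell LN^\ell e^{\epsilon\ell}e^{-\epsilon m/2}.$$

Choose $m_0$ such that every $m\ge m_0$ satisfies

$$J\ge2,\qquad eJ\eta\le1,\qquad1-1/J\ge e^{-\epsilon\ell/2}.$$

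Let $\mu_0=\min\{\epsilon/2,1/m_0\}$. If $\mu<\mu_0$, there is $m\ge m_0$ with $\kappa_m\le e^{\epsilon m/2}$. Fix this $m$.

For $k\ge J$, let $\mathcal C_k$ be the event that some estimate in frame $k$ is correct. Condition on the history through frame $k-J$, and fix the outputs of the next $J$ frames. This fixes all estimates in frame $k$, which name at most $\ell L$ pairs of a slot and a state.

Since $J\ell\le m$, at most $\kappa_m$ mode sequences lead to a given state in a given slot. Each has at most $N^\ell$ continuations to the end of frame $k$. So at most $\ell LN^\ell\kappa_m$ mode sequences produce $\mathcal C_k$ with these outputs. Apply (10) to the $J$ frames and sum over the outputs. This gives

$$\tilde P(\mathcal C_k\mid\text{history through frame }k-J)\le\ell LN^\ell\kappa_me^{-\epsilon\ell J}\le\eta.\tag{11}$$

*Step 4: A long error run.* Let $p_k$ be the $\tilde P$-probability that none of $\mathcal C_J,\dots,\mathcal C_k$ occurs, with $p_k=1$ for $k<J$. By (11),

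$$p_k\ge p_{k-1}-\eta\,p_{k-J},\qquad k\ge J.$$

We claim that $p_k\ge(1-1/J)p_{k-1}$ for all $k\ge1$. This is clear for $k<J$. If it holds for all smaller indices, then $p_{k-J}\le(1-1/J)^{-(J-1)}p_{k-1}\le e\,p_{k-1}$. The claim for $k$ follows from $eJ\eta\le1$. Hence $p_k\ge e^{-\epsilon\ell k/2}$.

Let $t=k\ell\ge m$. On the event counted by $p_k$, we have $\Delta_t\ge t-m$. Applying (9) to the first $k$ frames gives, under the true law,

$$\mathbb E\Big[\mathbf 1\{\Delta_t\ge t-m\}\prod_{\tau=1}^t\alpha_{U_\tau}\Big]\ge e^{\epsilon t}p_k\ge e^{\epsilon t/2}.\tag{12}$$

It follows that $\mathbb E[Z_t]\ge(\max_j\alpha_j)^{-m}e^{\epsilon t/2}$ for these $t$. The average cost is therefore infinite. ∎

## Appendix E: Proof of Theorem 3

(i) Choose $\beta$ with $\gamma(g)<\beta<E^*$. Then $\beta>0$, and $g(\delta)\le c\,e^{\beta\delta}$ for some constant $c$. By Assumption 2, some admissible order has $E_0(\rho)-E_Q(\rho)>\beta$. By (1), this order has $\Lambda(s)<1$ for the urgencies $e^\beta$. Theorem 1 gives the bound.

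(ii) Choose $\beta$ with $E^*<\beta<\gamma(g)$, and take the urgencies $e^\beta$. By (1), $\log\Lambda(s)\ge s(\beta-E^*)>0$ for all $s$. Letting $s\to0$ gives $H_0-C_0\ge0$, and Assumption 1 makes this inequality strict. So $\log\Lambda(s)$ is bounded away from zero near $s=0$ as well, and $\inf_s\Lambda(s)>1$.

Let $\mu<\mu_0$, with $\mu_0$, $m$ and $\ell$ as in Appendix D. By (12),

$$\Pr[\Delta_t\ge t-m]\ge e^{-\beta t}$$

for all multiples $t\ge m$ of $\ell$. Given $\delta$, let $t$ be the smallest multiple of $\ell$ with $t\ge\delta+m$. Then

$$\frac1t\,\mathbb E[g(\Delta_t)]\ge\frac{g(\delta)\,e^{-\beta(\delta+m+\ell)}}{\delta+m+\ell}.$$

The right side is unbounded in $\delta$, because $\gamma(g)>\beta$. ∎

## Appendix F: Proof of Theorem 4

(i) Let $p$ achieve capacity, and let $s=1/(1+\rho)$. As $\rho\to0$, we have $-\log\omega(s,p)/(s\rho)\to C$ [15, Thm. 5.6.3] and $E_Q(\rho)/\rho\to H$ [25]. Hence, for every sufficiently small $\rho>0$, there is $\beta>0$ such that

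$$r(s)\,\omega(s,p)<1\quad\text{for the urgencies }e^\beta.\tag{13}$$

Orders with $\rho\le1$ are admissible without feedback. Since $g(\delta)=O(e^{\beta\delta})$, Theorem 1 applies.

(ii) Let $H-C=4\epsilon$, and fix a deterministic policy. Let $q$ be the capacity-achieving output distribution. It satisfies $D(W(\cdot|a)\|q)\le C$ for all $a$ [15, Thm. 4.5.1]. For $t\ge m$, condition on the history through slot $t-m$, and put

$$I_1=\sum_{\tau=t-m+1}^t\log\frac{W(Y_\tau|A_\tau)}{q(Y_\tau)},\qquad I_2=\sum_{\tau=t-m+1}^t\log Q_{U_{\tau-1},U_\tau}.$$

The terms of $I_1$ are bounded and have conditional means at most $C$. Apply Azuma's inequality to $I_1$, and the large deviation bound for finite irreducible chains [27, Sec. 3.1] to $I_2$. There is $c_1>0$ such that, for large $m$, each of the events

$$I_1>m(C+\epsilon),\qquad I_2>-m(H-\epsilon)$$

has conditional probability at most $e^{-c_1m}$.

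Outside these events, a sequence of $m$ modes and outputs has conditional probability at most $e^{-2\epsilon m}\prod_\tau q(y_\tau)$. For each output sequence, at most $L\kappa_m$ mode sequences make the estimate in slot $t$ correct. Thus

$$\Pr[\Delta_t=0]\le2e^{-c_1m}+L\kappa_me^{-2\epsilon m}.$$

Take $c=\frac12\min\{c_1,\epsilon\}$. If $\kappa_m\le e^{cm}$ and $m$ is large, the right side is at most $e^{-cm}$. Let $\delta=\lfloor e^{cm}/2\rfloor$. A union bound over the last $\delta$ slots gives $\Pr[\Delta_t<\delta]\le1/2$ for $t\ge m+\delta$. Hence $\mathbb E[g(\Delta_t)]\ge g(\delta)/2$. Averaging extends this to randomized policies. ∎

## Appendix G: Proof of Theorem 5

The receiver forms an internal estimate $\tilde X_t$ from $Y_{1:t}$. In slot $t+1$ it announces $F(\tilde X_t,G_{t+1})$, where the $G_t$ are independent uniform modes. The indicators $R_t=\mathbf 1\{G_{t+1}=U_{t+1}\}$ are independent Bernoulli$(1/N)$ variables. They are also independent of the source and the channel outputs.

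Let $Z'_0=1$. Set $Z'_t=1$ if $\tilde X_t=X_t$ and $R_t=1$, and set $Z'_t=\alpha_{U_t}Z'_{t-1}$ otherwise. Each reset of $Z'$ is followed by a correct announcement. Therefore $Z_{t+1}\le(\max_j\alpha_j)Z'_t$.

Repeat Appendix C for $Z'$, using a random map drawn from $p$. Let $\tilde X_t$ maximize $\xi_x=b(x)W(y_t|f(x))^s$. Inequality (5) is unchanged. The weight of the maximizing state now satisfies

$$w_t(x,y^t)\le(1-1/N)\,\bar w(x)W(y_t|f(x))+\Pr[Y_{1:t}=y^t].$$

Since $(1-1/N)^s\le1-s/N$, inequality (6) holds with $L=1$ and

$$T=S-\frac sN\,\xi_{\max},\qquad\text{where }S=\sum_x\xi_x.$$

It remains to prove that $\mathbb E[T^{1+\rho}]\le(\mathbb ES)^{1+\rho}$, which replaces Lemma 2(ii).

The case $\mathbb ES=0$ is trivial, so scale the scores to make $\mathbb ES=1$. Since $\xi_x\le\mathbb E[\xi_x]/p_{\min}$, we have $S\le1/p_{\min}$. The hypothesis implies $\rho\le1$, so $S^\rho\le1-\rho+\rho S$. Using also the independence of the $\xi_x$,

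$$\mathbb E[S^{1+\rho}]\le1+\rho\operatorname{Var}S\le1+\rho\,\mathbb E[\xi_{\max}S]\le1+\frac{\rho}{p_{\min}}\,\mathbb E[\xi_{\max}S^\rho].$$

Finally, $T^{1+\rho}\le TS^\rho$. Hence

$$\mathbb E[T^{1+\rho}]\le1+\Big(\frac{\rho}{p_{\min}}-\frac sN\Big)\mathbb E[\xi_{\max}S^\rho]\le1,$$

because $\rho(1+\rho)\le p_{\min}/N$. ∎

## Appendix H: Proof of Theorem 6

(i) A deterministic walk needs no communication, so assume that $\pi$ is not a point mass. Choose $k$ with $H(X_k)<kC$. Sample the walk every $k$ slots. Use the $k$-step increments as modes, and use the position together with the last increment as the state. The modes are independent and have entropy $H(X_k)$.

Encode the state at time $nk$ in slots $nk+1,\dots,(n+1)k$. These slots form one use of the channel $W^k$, whose capacity is $kC$. At time $(n+1)k$, the receiver holds the outputs for the first $n$ samples. This is the unit-delay model.

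By (13) and Theorem 5, the error run $\Delta'_n$ of the sampled system satisfies $\sup_n\mathbb E[e^{\beta'\Delta'_n}]<\infty$ for some $\beta'>0$. Use arbitrary estimates between the sampling times. For $nk\le t<(n+1)k$, we have $\Delta_t\le k(\Delta'_n+1)$. So $\beta=\beta'/k$ suffices.

(ii) Let $h-C=3\epsilon$, fix a deterministic policy, and let $q$ be as in Appendix F. Let $\pi_t$ be the law of $X_t$. The Shannon theorem for random walks [26] states that $-\frac1t\log\pi_t(X_t)\to h$ almost surely whenever $\pi$ has finite entropy. Define

$$\mathcal G_t=\Big\{\pi_t(X_t)\le e^{-t(h-\epsilon)},\ \ \sum_{\tau=1}^t\log\frac{W(Y_\tau|A_\tau)}{q(Y_\tau)}\le t(C+\epsilon)\Big\}.$$

By that theorem, Azuma's inequality and the Borel–Cantelli lemma, almost surely $\mathcal G_t$ holds for all large $t$.

On $\mathcal G_t$, a step sequence $u$ and an output sequence $y$ have joint probability at most $\Pr[U_{1:t}=u]\,e^{t(C+\epsilon)}\prod_\tau q(y_\tau)$. Each $y$ determines at most $L$ announced states. Sum first over the step sequences that end in those states, and then over $y$. This gives

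$$\Pr[\mathcal G_t\cap\{\Delta_t=0\}]\le L\,e^{-t(h-\epsilon)}e^{t(C+\epsilon)}=Le^{-\epsilon t}.$$

A second application of the Borel–Cantelli lemma proves the claim. Averaging extends it to randomized policies. ∎
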